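# History without Identity: The Complexity of Byzantine Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In most Byzantine robust methods, the workers summarize their history and the server combines the summaries by a symmetric rule. With $n$ workers, of which a fraction $\delta$ is Byzantine, the standard guarantee is $(\delta+1/n)\epsilon^{-4}$ rounds. This stops improving beyond $1/\delta$ workers. We ask whether a better use of history can remove the ceiling, and consider *all* protocols whose server cannot see who sent which message. Memory, communication and computation are unrestricted. For gradient noise with a bounded $q$-th moment, we show that the minimax number of rounds is
$$\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{n\epsilon^2}+\delta\Big(\frac{\sigma}{\epsilon}\Big)^{q/(q-1)}\Big),$$
up to factors polylogarithmic in $\delta n$ and, for $q>2$, a burn-in. Bounded variance is therefore a sharp threshold. At $q=2$, a new *forking attack* shows that the rate of worker momentum is essentially optimal. For every $q>2$, a simple resending rule restores linear speedup in $n$, even though the attackers can impersonate any worker. We also determine the optimal rate with variance reduction.

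## 1 Introduction

> *"Time forks perpetually toward innumerable futures."* – Jorge Luis Borges

Byzantine workers can hide a small bias inside the gradient noise and let it accumulate. Karimireddy, He and Jaggi (2021), henceforth KHJ, showed that this defeats every method which treats each round's gradients as an unordered set. They also gave a remedy: each worker reports a momentum of its past gradients. The server still treats the *messages* as an unordered set, but the messages now carry history. This design has become standard, in part because it suits secure aggregation.

Its guarantee contains the term $\delta L\Delta\sigma^2/\epsilon^4$, which does not shrink as workers are added. KHJ call this unavoidable, by analogy with robust mean estimation. The analogy yields only $\delta\sigma^2/\epsilon^2$, the cost of learning *one* gradient. To force the larger term, the attackers must impose that cost anew on each of $L\Delta/\epsilon^2$ steps, while the good workers remember all that they have seen and the server remembers every exposed lie.

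We determine when the attackers can do this. The answer depends on the tails of the noise.

**Contributions.**

- We prove that, under bounded variance, no protocol with a symmetric server improves on $\delta L\Delta\sigma^2/\epsilon^4$ by more than a factor polylogarithmic in $\delta n$.
- We show that any higher moment removes the ceiling. For bounded noise, our method improves the leading term of Allen-Zhu et al. (2021) from $(\delta^2+1/n)\epsilon^{-4}$ to $\epsilon^{-4}/n$, without their need for authenticated workers.
- We match upper and lower bounds for every moment $q\in(1,\infty]$, and also under the variance reduction assumptions of KHJ.

**Setup.** Let $B=\delta n\ge1$ be an integer and assume $\delta\le0.1$. Write $\alpha=q/(q-1)$, with $\alpha=1$ for $q=\infty$, and $\Lambda=\log(2+B)$. Constants $c,C>0$ depend only on $q$ and may change between occurrences.

**Definition 1 (Robust non-convex optimization).** The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

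- A query at $x$ draws a fresh independent sample and returns $g$ with $\mathbb Eg=\nabla f(x)$ and $(\mathbb E\|g-\nabla f(x)\|^q)^{1/q}\le\sigma$. For $q=\infty$ the bound holds almost surely.
- A fixed set of $B$ workers is Byzantine. The rest form the good set $\mathcal G$.
- The Byzantine workers are omniscient. They know $f$ and all states, coins, samples and messages so far, including those of the current round. They do not know future randomness.

The goal is to output $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$, with probability at least $3/4$.

**Definition 2 (Anonymous protocol).** In each round the server broadcasts a message. Each good worker then makes at most one query, at any point, and every worker sends one message. The server receives the *multiset* of these $n$ messages. All parties may be randomized and have unlimited memory, computation and message length.

A worker may write its index and its entire history in its message, but others can write that index too. Every good message arrives intact and on time. The class contains worker momentum with any symmetric aggregator, including randomized and stateful ones.

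Let $T^\star$ be the least number of rounds in which, in every dimension, some anonymous protocol solves all instances of Definition 1. For $q>2$ put $\bar q=\min(q,4)$ and $\theta=1+\bar q/(\bar q-2)$, so that $\theta=3$ for $q\ge4$.

**Theorem 1 (Minimax complexity).** *Suppose that $\min(\sigma,\sqrt{L\Delta})\ge C\Lambda\epsilon$. If $q>2$, suppose also that $L\Delta/\epsilon^2\ge B^\theta$. Then*
$$c\,\Lambda^{-3-\alpha}\,\mathcal T\le T^\star\le C\,\mathcal T,\qquad \mathcal T=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{n\epsilon^2}+\delta\Big(\frac\sigma\epsilon\Big)^{\alpha}\Big).$$

The lower bound combines Theorem 2 and Proposition 3. The upper bound is Proposition 4 for $q\le2$ and Theorem 5 for $q>2$.

## 2 Related work

**History at the workers.** KHJ's method has been extended to many aggregators and to heterogeneous data (Farhadkhani et al., 2022; Karimireddy et al., 2022; Allouah et al., 2023). These methods are anonymous protocols, and their rates retain the $\delta\epsilon^{-4}$ term.

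**History at the server.** Alistarh et al. (2018) and Allen-Zhu et al. (2021) track authenticated workers under bounded noise. Kane et al. (2023) estimate a sequence of means by applying the spectral filter of Diakonikolas et al. (2016) to each source's concatenated reports. Our Algorithm 2 uses this idea. Our resending rule adapts the blackboard of King and Saia (2016), in which a process tosses a new coin only after its previous one has been recorded. Dorfman et al. (2024) let the Byzantine set change over time. Here that set is fixed, and no good worker's data or memory is ever altered.

**Lower bounds.** The bound of Alistarh et al. (2018) comes from mean estimation and scales as $\epsilon^{-2}$. Shi et al. (2025) obtain a $\delta\epsilon^{-4}$ bound for linear-span methods when the *aggregator is chosen adversarially*, which leaves open what a well-designed server can do. Ruan et al. (2026) give tight error bounds for robust SGD with and without momentum. To our knowledge, Theorem 2 is the first bound of this order that holds for every anonymous protocol.

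Our instance borrows the chain structure of Carmon et al. (2020) and the rarely informative oracle of Arjevani et al. (2023), used for heavy tails by Zhang et al. (2020). The maze inside each link of the chain and the forking attack are the new parts.

We claim no priority for the attack-free Proposition 3. Its bounded variance case goes back to these works. We also recall a 2026 preprint of J. Jin on the bounded noise case, on which we do not rely.

## 3 Limits of using history

**Theorem 2 (Forking attack).** *Suppose that $\min(\sigma,\sqrt{L\Delta})\ge C\Lambda\epsilon$ and*
$$T\le\frac{c\,\delta}{\Lambda^{3+\alpha}}\cdot\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\alpha}.$$
*In sufficiently large dimension, every $T$-round anonymous protocol has an instance and an attack for which $\Pr[\|\nabla f(\hat x)\|>\epsilon]\ge0.8$.*

*Proof sketch (full proof in Appendices A and B).* The function has about $L\Delta/\epsilon^2$ stages, which must be solved in order. A query gives information about the current stage only with probability $p\approx(\epsilon/\sigma)^\alpha$. Call such a query lucky.

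The attackers cannot silence a lucky worker, so they *fork* it. For every answer it could have received, they run a copy with the same past and that answer. The resulting multiset of messages does not depend on which answer was true.

Two features of the function sustain the attack. Each query has only $O(\Lambda)$ possible answers, so a fork is cheap. Each stage has $\mathrm{poly}(B)$ possible solutions, so the protocol cannot try them all. After about $\delta/p$ rounds the attackers run out of messages. They then concede one stage, drop the false copies, and start again. Exposing those copies does not help the server, because the next ones inherit the histories of good workers.

**Remark (Optimality of momentum).** At $q=2$ the bound is $c\,\delta L\Delta\sigma^2/(\Lambda^5\epsilon^4)$. Up to the factor $\Lambda^5$, which does not depend on $\epsilon$, this proves KHJ's assertion for all anonymous protocols. For constant $\delta$, the speedup from $n$ workers is at most $O(\log^5n)$.

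**Remark (Scope).** The theorem covers any server that sees only a symmetric function of the $n$ messages, such as a securely computed sum or robust aggregate. It makes no claim about authenticated channels, or about signatures whose keys the attackers cannot see.

The other two terms of $\mathcal T$ are needed even without an attack.

**Proposition 3 (Attack-free terms).** *If $\min(\sigma,\sqrt{L\Delta})\ge C\epsilon$, then for every $q$ we have $T^\star\ge c\frac{L\Delta}{\epsilon^2}\big(1+\frac{\sigma^2}{n\epsilon^2}\big)$.*

## 4 Robust optimization without identities

For $q\le2$, known tools match Theorem 2. It suffices to combine local minibatches with a geometric median of bucket means (Minsker, 2015; Karimireddy et al., 2022).

**Proposition 4 (Heavy tails).** *If $q\le2$ and $L\Delta\ge\epsilon^2$, then $T^\star\le C\frac{L\Delta}{\epsilon^2}\big(1+\delta(\sigma/\epsilon)^\alpha\big)$.*

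### 4.1 Robustness via resending

For lighter tails, the workers label their messages and the server ignores duplicated labels. On its own this lets the attackers censor $B$ gradients of their choice in every round. We therefore ask a censored worker to *resend the same gradient* until it is accepted. Over $b$ rounds, the attackers can then remove only $B$ of the roughly $nb$ gradients drawn. The resulting bias is about $\sigma(\delta/b)^{1/\alpha}$.

**Algorithm 1: Collect$(x)$.** Repeat for $b$ rounds:

1. Worker $i$ draws a new gradient at $x$ if this is the first round or if label $i$ was accepted in the previous round. Otherwise it keeps its last gradient. It sends the gradient with label $i$.
2. The server accepts each label that appears on exactly one well-formed message. It announces the accepted labels in its next broadcast.

For each $i\in[n]$, return $1/b$ times the sum of the vectors accepted under label $i$.

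The attackers can still lie under their own labels. To catch this, the server looks for correlation between labels over a window of $W$ steps.

**Algorithm 2: Averaging with review.** Start from $x=0$ and $A=[n]$. Repeat for $J$ windows:

1. Set $x_1=x$. For $k=1,\dots,W$, compute
$$(Y_{k,i})_i=\mathrm{Collect}(x_k),\qquad g_k=\tfrac1{|A|}\textstyle\sum_{i\in A}Y_{k,i},\qquad x_{k+1}=x_k-g_k/(20L).$$
2. Concatenate over $k$ to get $Y_i,g\in\mathbb R^{dW}$. Let $\lambda$ be the top eigenvalue, and $v$ a corresponding unit eigenvector, of $\frac1{|A|}\sum_{i\in A}(Y_i-g)(Y_i-g)^\top$.
3. If $\sqrt{\delta\lambda}\le\|g\|/2+\tau$, *keep* the window and set $x=x_{W+1}$.
4. Otherwise *discard* the window and remove one label from $A$, choosing $i$ with probability $\langle v,Y_i-g\rangle^2/(|A|\lambda)$. If $2B$ labels are now missing, reset $A=[n]$.

Output a uniformly random one of the $JW$ points passed to Collect.

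Each worker message is one label and one vector. The review needs only an $n\times n$ Gram matrix and the norm of $g$, both of which can be accumulated online.

### 4.2 Rate of convergence

**Theorem 5 (Linear speedup under impersonation).** *Let $q>2$. With the parameters given in Appendix E, Algorithm 2 solves Definition 1 in at most*
$$C\Big(\frac{L\Delta}{\epsilon^2}+B^\theta\Big)\Big(1+\frac{\sigma^2}{n\epsilon^2}+\delta\Big(\frac\sigma\epsilon\Big)^\alpha\Big)\quad\text{rounds.}$$

**Remark (A sharp threshold).** Since $\alpha<2$, the bound is $O(L\Delta\sigma^2/(n\epsilon^4))$ as $\epsilon\to0$. This is the rate of minibatch SGD with no attackers. By Theorem 2, no such statement holds at $q=2$.

### 4.3 Optimal convergence with variance reduction

KHJ also study a stronger oracle. A query evaluates one sample $\zeta$ at two points, and
$$\mathbb E\|g(x;\zeta)-g(x';\zeta)\|^2\le L^2\|x-x'\|^2.$$
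Their leading term is $\sqrt{\delta+1/n}\,L\Delta\sigma/\epsilon^3$. The optimal dependence on $\delta$ is linear, and the ceiling of $1/\delta$ useful workers remains.

**Theorem 6 (Variance reduction).** *For this oracle with $q=2$, if $\min(\sigma,L\Delta/\sigma)\ge C\Lambda\epsilon$, then*
$$c\,\Lambda^{-5}\,\mathcal T'\le T^\star\le C\,\mathcal T',\qquad\mathcal T'=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\delta\sigma}\epsilon\Big).$$

## 5 Conclusion

Without identities, Byzantine workers cost $\delta(\sigma/\epsilon)^{q/(q-1)}$ rounds per gradient step, up to logarithms, however history is used. Under bounded variance this makes worker momentum essentially optimal. Under any stronger moment assumption the cost is of lower order. We have not closed the polylogarithmic gap, nor determined the complexity for $q>2$ when $L\Delta/\epsilon^2<B^\theta$.

# Appendix

## A The hard instance

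Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\phi(t)=1/(1+e^{-2t})$. For even $m\ge2$ define
$$h(w)=\frac1m\sum_{i=1}^m\phi(w_i)\prod_{l<i}\psi(w_l),\qquad w\in\mathbb R^m.$$

A point is $x=(y_j,z_j)_{j\le K}$, with $y_j\in\mathbb R^m$ and $z_j\in\mathbb R^D$. Stage $j$ has two secrets: a *maze* $s_j\in\{\pm1\}^m$ and a *lock* $u_j\in\{\pm D^{-1/2}\}^D$. All secrets are uniform and independent. With $\odot$ denoting the coordinatewise product, put
$$h_j=h(s_j\odot y_j),\qquad r_j=\|z_j-u_j\|,\qquad\gamma_j=\psi(2-8r_j^2),\qquad\gamma_0=1,$$
$$S_j=\gamma_{j-1}\big(h_j+\psi(4h_j-2)\,e^{-r_j^2}\big),$$
$$V=\frac12\sum_{j}\Big(\sum_i(|y_{j,i}|-1)_+^2+(\|z_j\|-1)_+^2\Big).$$

The objective $F$, and the vector field $H$ that will carry the noise, are
$$F=V-\sum_{j=1}^KS_j,\qquad H=\sum_{j=1}^K\chi_j\nabla S_j,\qquad\chi_j=\min_{i\ge j}\psi(8r_i^2-2).$$
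We say that $x$ *solves maze $j$* if $h_j>1/2$, and *touches lock $j$* if $r_j^2<3/8$.

**Lemma 7 (Regularity).** *We have $F(0)-\inf F\le2K$. For an absolute constant $\ell$, the maps $\nabla F$ and $H$ are $\ell$-Lipschitz, and $\|\nabla S_j\|,\|H\|\le\ell$.*

*Proof.* The first claim follows from $V\ge0$, $V(0)=0$ and $S_j\in[0,2]$.

The function $1-\psi$ is nonnegative with bounded second derivative, so $(\psi')^2\le C(1-\psi)$. Consider $\Pi=\prod_{l<i}\psi(w_l)$, and view its factors as success probabilities of independent trials. Then $\|\nabla\Pi\|^2$ is at most $C$ times the probability of exactly one failure. The squared off-diagonal entries of $\nabla^2\Pi$ sum to at most $C$ times the probability of exactly two failures. The diagonal entries are bounded.

Hence the value, gradient and Hessian operator norm of $h$ are bounded by absolute constants. The same holds for $\gamma_j$ and $e^{-r_j^2}$, and therefore for $S_j$. The terms $S_j$ with $j$ of one parity depend on disjoint coordinates, and $V$ is $1$-smooth. So $\nabla F$ is $C$-Lipschitz.

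For $j\ge2$, $\nabla S_j\ne0$ forces $r_{j-1}^2<1/4$, and then $\chi_i=0$ for all $i<j$. Thus at most one term of $H$ is nonzero at each point. Each term is bounded and $C$-Lipschitz, and a difference $H(x)-H(x')$ involves at most two terms. ∎

**Lemma 8 (No early stationary points).** *If $x$ does not touch lock $K$, then $\|\nabla F(x)\|\ge c_0/m$ for an absolute constant $c_0>0$.*

*Proof.* Since $\gamma_K=0$, there is a first $j$ with $\gamma_j<1$. Then $\gamma_{j-1}=1$ and $r_j^2>1/8$. Let $w=s_j\odot y_j$.

Suppose that some $w_i<1$, and take the first such $i$. Every term of $h$ is nondecreasing in $w_i$, and $\partial S_j/\partial h_j\ge1$. Therefore
$$-\partial F/\partial w_i\ge\phi'(w_i)/m+(-w_i-1)_+\ge c/m.$$

Otherwise $h_j\ge\phi(1)>3/4$, so $\psi(4h_j-2)=1$. Differentiate in $z_j$ along $(z_j-u_j)/r_j$. The term $-S_j$ contributes $2r_je^{-r_j^2}$. The term $-S_{j+1}$, if present, contributes a nonnegative amount. The part of $V$ that depends on $z_j$ is convex and vanishes at $u_j$, so it contributes at least $(r_j-2)_+^2/(2r_j)$. The total is bounded below by a positive constant on $r_j^2\ge1/8$. ∎

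**Lemma 9 (What a point reveals).** *Fix $x$ and $j$.*

1. *The point $x$ touches lock $j$ with probability at most $e^{-D/4}$.*
2. *It solves maze $j$ with probability at most $2^{-m/2}$.*
3. *Fix the secrets of the earlier stages. Over all $(s_j,u_j)$ for which $x$ does not solve maze $j$, the vector $\nabla S_j(x)$ takes at most $2m+1$ values and does not depend on $u_j$.*

*Proof.* Touching implies $z_j\ne0$ and $\langle z_j/\|z_j\|,u_j\rangle>\sqrt{5/8}$. Hoeffding's inequality gives (1).

Let $i$ be the first index with $s_{j,i}y_{j,i}\le0$, if there is one. All terms of $h$ after the $i$-th vanish together with their gradients, so $h_j\le i/m$. Solving the maze thus requires the first $m/2$ signs to match, which gives (2).

Moreover, $(h_j,\nabla h_j)$ is determined by $i$ and $s_{j,i}$, since the earlier signs are those of $y_j$. If no such $i$ exists, then $s_j$ is determined. Finally, $\nabla S_j=\nabla(\gamma_{j-1}h_j)$ when $h_j\le1/2$. This gives (3). ∎

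**Rescaling.** Set
$$a=\frac{2m\epsilon}{c_0},\qquad K=\Big\lfloor\frac{L\Delta}{2\ell a^2}\Big\rfloor,\qquad f(x)=\frac{\ell a^2}{L}F\Big(\frac{Lx}{\ell a}\Big).\tag{1}$$
Then $f$ is $L$-smooth with gap at most $\Delta$, and gradients are multiplied by $a$. By Lemma 8, every $\epsilon$-stationary point of $f$ corresponds to a point that touches lock $K$. From now on we work with $F$ and noise level $\sigma_0=\sigma/a$.

## B Proof of Theorem 2 (Forking attack)

Choose
$$m=2\lceil\log_2(100B)\rceil,\qquad Q=\lfloor B/(2m)\rfloor,\qquad p=(2\ell/\sigma_0)^\alpha.$$
The hypotheses give $K\ge1$ and $p\le1$. The oracle is
$$g(x;\zeta)=\nabla F(x)+(1-\zeta/p)H(x),\qquad\zeta\sim\mathrm{Bernoulli}(p).$$
It is unbiased, and its noise has $L^q$ norm at most $\ell(1+p^{-1/\alpha})\le\sigma_0$. A query is *lucky* if $\zeta=1$.

If $x$ touches none of the locks $j,\dots,K$, then $\chi_j=1$ and $\nabla S_i=0$ for $i>j$. In that case $g(x;\zeta)$ equals
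$$\nabla V-\sum_{i<j}\Big(1-\big(1-\tfrac\zeta p\big)\min_{i\le l<j}\psi(8r_l^2-2)\Big)\nabla S_i\;-\;\frac\zeta p\nabla S_j.\tag{2}$$
Only the last term involves the secrets of stage $j$, and no term involves later stages.

**The forking process.** We first define an auxiliary execution. It keeps a current stage $j$, initially $1$, and a population of *copies*, initially one for each good worker. Copies run their worker's program, using fresh coins and fresh values of $\zeta$.

In each round, the queries are processed one at a time, in an order that does not use the secrets. A query at $x$ is handled as follows.

1. If it is unlucky, answer by (2).
2. If it is lucky, and it either solves maze $j$ or is the $(Q+1)$-th lucky query of the stage, *disclose* stage $j$. This means that we answer by (2), delete every copy that has received an answer different from (2), and increase $j$.
3. For any other lucky query, *fork* the copy. Replace it by one child for each value that (2) takes over the secrets in Lemma 9(3). Each child inherits the parent's state and receives its own value as the answer.

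At the end of the round, the server receives the messages of all copies, padded to $n$ messages with a fixed dummy. The process stops after round $T$ or when stage $K$ is disclosed.

Call a copy *true* if all its answers agree with (2) under the actual secrets. Every good worker has exactly one true copy at all times. A fork adds at most $2m$ copies, a stage has at most $Q$ forks, and a disclosure deletes all false copies. There are therefore at most $B$ false copies and at most $n$ copies in total.

**The attackers can realize the process.** They know the secrets and observe the good workers. They give each true copy the coins and the value of $\zeta$ drawn by the real worker, and they draw fresh ones for false copies. In both cases the randomness is fresh and has the same law, so the process has the distribution described above. The attackers send the messages of the false copies and the dummies.

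As long as no query touches a lock that is undisclosed at the time, (2) is the real oracle answer. By induction, each true copy then has the state of its real worker, and the real server receives the same multisets as in the process.

**Undisclosed locks are not touched.** The process does not read $u_i$ before it discloses stage $i$. It makes at most $nT$ queries and produces at most one output. By Lemma 9(1), one of these points touches an undisclosed lock with probability at most $K(nT+1)e^{-D/4}$. Choose $D$ to make this at most $0.01$.

**Stages are disclosed slowly.** Call a disclosure *early* if it is caused by one of the first $Q$ lucky queries of its stage. Condition on the process up to the start of stage $j$. At that time $s_j$ is still uniform.

Consider the variant that forks at each of the next $Q$ lucky queries without testing the maze. It does not read $s_j$, and it agrees with the process until an early disclosure. By Lemma 9(2), stage $j$ is disclosed early with probability at most $Q2^{-m/2}\le0.01$. By Markov's inequality, there are $K/2$ or more early disclosures with probability at most $0.02$.

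Every other disclosure uses $Q+1$ lucky queries, and the expected number of lucky queries is at most $pnT$. If
$$T\le\frac{K(Q+1)}{20pn},\tag{3}$$
there are $K/2$ or more such disclosures with probability at most $0.1$.

So, with probability at least $0.87$, stage $K$ is undisclosed and the real output does not touch lock $K$. Some fixed choice of secrets attains this probability. Since $Q+1\ge B/(2m)$, the right side of (3) is at least
$$c\,\frac{L\Delta}{m^2\epsilon^2}\cdot\frac\delta m\cdot\Big(\frac\sigma{m\epsilon}\Big)^\alpha.$$
As $m\le C\Lambda$, the theorem follows. ∎

## C Proof of Proposition 3 (Attack-free terms)

Take $m=2$ and let all workers follow the protocol. Both oracles below have almost surely bounded noise, so they are valid for every $q$.

**The first term.** Use exact gradients. Consider the execution that answers queries in round $j$ by $\nabla V-\sum_{i\le j}\nabla S_i$. Its round-$j$ queries are independent of $u_j,\dots,u_K$. If $T<K$, its output is independent of $u_K$. For large $D$, Lemma 9(1) shows that with probability at least $0.99$ this execution equals the real one and its output misses lock $K$. Thus $T^\star\ge K$.

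**The second term.** Let $j^*(x)=\max\{j\le K:\gamma_{j-1}>0\}$. The term $S_{j^*}$ depends on at most $3D$ coordinates. The oracle adds independent $N(0,\sigma_0^2/(12D))$ noise to each of them, and replaces the noise vector by zero if its norm exceeds $\sigma_0$. This oracle is unbiased. The replacement has probability at most $e^{-D}$, so we may ignore it at a total cost of $nTe^{-D}$ in probability.

List all queries in order, and treat the output as a final, unanswered query. Put $Q=\lfloor\sigma_0^2/(2400\ell^2)\rfloor\ge1$ and keep a current stage $j$. When a query arrives, repeat the following as long as it applies: if the query touches lock $j$, or $Q$ answers have been given in stage $j$, disclose the stage and increase $j$. Then answer as if locks $j,\dots,K$ were untouched.

Locks beyond the current one have not been read. Except with probability $K(nT+1)e^{-D/4}$, none of them is touched and all answers are the real ones.

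An answer depends on the secrets of the current stage only through the shift $-\nabla S_j$. This shift has norm at most $\ell$ and is supported on the noisy coordinates. Removing it changes the law of an answer by a KL divergence of at most $6D\ell^2/\sigma_0^2$, and the law of $Q$ adaptive answers by at most $D/400$.

Without the shift, one of the first $Q+1$ queries of the stage touches lock $j$ with probability at most $(Q+1)e^{-D/4}$. Recall that $P(E)\log(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\log2$ for any event $E$. Hence the stage is disclosed by a touch with probability at most
$$\frac{D/400+\log2}{D/4-\log(Q+1)},$$
which is at most $0.02$ for large $D$.

With probability at least $0.96$, fewer than $K/2$ stages are disclosed by a touch. If $nT<KQ/2$, fewer than $K/2$ are disclosed otherwise. For large $D$, the output then misses lock $K$ with probability at least $0.9$. Thus $T^\star\ge KQ/(2n)$. ∎

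## D Proof of Proposition 4 (Heavy tails)

We use the following consequence of Burkholder's inequality (Burkholder, 1991). For martingale differences $X_1,\dots,X_N$ in any Hilbert space and $1<t\le4$,
$$\mathbb E\Big\|\sum_iX_i\Big\|^t\le C_t\,N^{\max(t/2-1,\,0)}\sum_i\mathbb E\|X_i\|^t.\tag{4}$$

At the current point $x$, with $\mu=\nabla f(x)$, each worker averages $b$ gradients and sends the result. The server splits the messages uniformly at random into $4B$ buckets of nearly equal size. Each bucket has at least $1/(8\delta)$ messages. Let $g$ be a geometric median of the bucket means $\bar g_l$.

At least $3B$ buckets are *clean*, meaning that they contain only good messages. Compare the sums of distances from $g$ and from $\mu$ to the bucket means. The triangle inequality gives
$$\|g-\mu\|\le\frac1B\sum_{l\text{ clean}}\|\bar g_l-\mu\|.\tag{5}$$
The partition is independent of the messages, so (4) yields $\mathbb E\|g-\mu\|\le C\sigma(\delta/b)^{1/\alpha}$. This is at most $\epsilon/16$ for $b=\lceil C\delta(\sigma/\epsilon)^\alpha\rceil$.

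Move a distance $\eta=\epsilon/(8L)$ along $-g$, staying put if $g=0$. By smoothness, the new point $x^+$ satisfies
$$f(x^+)\le f(x)-\eta\|\mu\|+2\eta\|g-\mu\|+L\eta^2/2.$$
Sum over $N=\lceil128L\Delta/\epsilon^2\rceil$ steps. A uniformly random iterate has $\mathbb E\|\nabla f\|\le\epsilon/4$, and Markov's inequality finishes the proof. ∎

## E Proof of Theorem 5 (Linear speedup under impersonation)

Let $W=\lceil B^{\theta-1}\rceil$. We first study one window. Write $\mu_k=\nabla f(x_k)$.

A good label always appears among the messages. It is therefore accepted only with its genuine vector, and it is rejected only if an attacker also uses it. At most $B$ good labels are rejected in each round. For $i\in\mathcal G$ we can write
$$Y_{k,i}=\mu_k+M_{k,i}-P_{k,i}-a_{k,i}\mu_k,$$
where:

- $M_{k,i}$ is $1/b$ times the total noise of the gradients that worker $i$ *drew* in step $k$.
- $P_{k,i}$ is $1/b$ times the noise of its last gradient if that gradient was never accepted, and zero otherwise. At most $B$ of these are nonzero for each $k$.
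- $a_{k,i}\in[0,1]$ is the fraction of rounds in which label $i$ was rejected, so $\sum_{i\in\mathcal G}a_{k,i}\le B$.

Concatenating over $k$ gives $Y_i=\mu+Z_i-U_i$, with $Z_i=M_i-P_i$ and $U_i=(a_{k,i}\mu_k)_k$. For every $\mathcal H\subseteq\mathcal G$,
$$\Big\|\sum_{i\in\mathcal H}U_i\Big\|\le B\|\mu\|,\qquad\sum_{i\in\mathcal H}\|U_i\|^2\le B\|\mu\|^2.\tag{6}$$
We measure the noise of the window by
$$\nu^2=\frac1{n^2}\Big(\Big\|\sum_{i\in\mathcal G}Z_i\Big\|^2+B\max_{\|v\|=1}\sum_{i\in\mathcal G}\langle v,Z_i\rangle^2\Big).$$

**Lemma 10 (Noise bound).** *For every attack,*
$$\mathbb E\nu^2\le CW\sigma^2\Big(\frac1{nb}+\Big(\frac\delta b\Big)^{2/\alpha}\Big).$$

*Proof.* Since $\nu$ is a seminorm of $(Z_i)$, we may treat $P$ and $M$ separately.

For $P$, each of the two terms in $n^2\nu^2$ is at most $B\sum_{k,i}\|P_{k,i}\|^2$. In one step, the nonzero vectors $bP_{k,i}$ are at most $B$ of the at most $nb$ noise vectors drawn. The inequalities of Hölder and Jensen give
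$$\mathbb E\sum_i\|P_{k,i}\|^2\le b^{-2}B^{1-2/q}(nb)^{2/q}\sigma^2.$$
So $P$ contributes at most $2W\sigma^2(\delta/b)^{2/\alpha}$.

For $M$, note that whether a worker draws in a round is decided before that round's noise is sampled. The drawn noise vectors are therefore orthogonal martingale differences, and $\mathbb E\|\sum_iM_i\|^2\le Wn\sigma^2/b$.

The maximum over $v$ equals $\|\sum_k\Gamma_k\|_{\rm op}$, where $\Gamma_k=(\langle M_{k,i},M_{k,j}\rangle)_{i,j\in\mathcal G}$. Given the past before step $k$, the mean of $\Gamma_k$ is diagonal with entries at most $\sigma^2/b$.

Put $r=\bar q/2\in(1,2]$. By (4), $\mathbb E\|M_{k,i}\|^{2r}\le C(\sigma^2/b)^r$. Since $\|\Gamma_k\|_F\le\operatorname{tr}\Gamma_k$, it follows that $(\mathbb E\|\Gamma_k\|_F^r)^{1/r}\le Cn\sigma^2/b$. Now apply (4), with $t=r$ and the Frobenius norm, to the conditionally centered $\Gamma_k$. This gives
$$\mathbb E\Big\|\sum_k\Gamma_k\Big\|_{\rm op}\le(W+CnW^{1/r})\,\sigma^2/b.$$
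Our choice of $W$ ensures $BW^{1/r}\le W$. So $M$ contributes at most $CW\sigma^2/(nb)$. ∎

**Lemma 11 (Review of a window).** *If a window is kept, then $\|g-\mu\|\le0.9\|g\|+5(\tau+\nu)$. If it is discarded and $\nu\le\tau/100$, then the removed label is good with conditional probability at most $1/3$.*

*Proof.* Let $\mathcal H=A\cap\mathcal G$, and let $g_{\mathcal H}$ be the mean of $Y_i$ over $\mathcal H$. Put $\rho=\sqrt{\delta\lambda}$ and $\beta=|A\setminus\mathcal H|/|A|$. We have
$$|A|\ge0.8n,\qquad|\mathcal H|\ge0.7n,\qquad|\mathcal G\setminus\mathcal H|\le2B,\qquad\beta\le1/8.$$

For any unit vector $e$, apply Cauchy–Schwarz to the covariance over $A$ of $\mathbf 1\{i\in\mathcal H\}$ and $\langle e,Y_i\rangle$. This gives
$$(1-\beta)\|g_{\mathcal H}-g\|^2\le\beta\lambda.\tag{7}$$
Since $\beta/(1-\beta)\le\delta/0.7$, we get $\|g_{\mathcal H}-g\|\le1.2\rho$.

Next, subtract the sum over $\mathcal G\setminus\mathcal H$ from the sum over $\mathcal G$. The definition of $\nu$ and Cauchy–Schwarz give $\|\sum_{i\in\mathcal H}Z_i\|\le(1+\sqrt2)n\nu$. With (6), this yields $\|g_{\mathcal H}-\mu\|\le3.5\nu+\|\mu\|/7$. Using $\|\mu\|\le\|g\|+\|g-\mu\|$ and rearranging,
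$$\|g-\mu\|\le1.4\rho+5\nu+\|g\|/6.\tag{8}$$
In a kept window $\rho\le\|g\|/2+\tau$, and the first claim follows.

In the second case $\|g\|\le2\rho$ and $\nu\le\rho/100$, so (8) gives $\|\mu\|\le3.8\rho$. A mean minimizes the sum of squared deviations. Together with (6) and (7), this gives
$$\sum_{i\in\mathcal H}\langle v,Y_i-g\rangle^2\le\sum_{i\in\mathcal H}\langle v,Y_i-\mu\rangle^2+|\mathcal H|\,\|g_{\mathcal H}-g\|^2\le\frac{n^2}B(\nu+\delta\|\mu\|)^2+\beta|A|\lambda.$$
Dividing by $|A|\lambda$, the probability of removing a good label is at most
$$\frac n{|A|}\cdot\frac{(\nu+\delta\|\mu\|)^2}{\rho^2}+\beta\le1.25\cdot0.39^2+\frac18<\frac13.\qquad∎$$

**Proof of Theorem 5.** For a small constant $c_1$ and large constants $C_1,C_2$, take
$$\tau=c_1\epsilon\sqrt W,\qquad b=\Big\lceil C_1\Big(\frac{\sigma^2}{n\epsilon^2}+\delta\Big(\frac\sigma\epsilon\Big)^\alpha\Big)\Big\rceil,\qquad J=\Big\lceil100B+\frac{C_2L\Delta}{W\epsilon^2}\Big\rceil.$$
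By Lemma 10, we can choose $C_1$ in terms of $c_1$ so that $\mathbb E\nu^2\le10^{-6}\tau^2$. Then $\Pr[\nu>\tau/100]\le0.01$ in every window.

*Few windows are discarded.* Let $R$ be their number. Of the $2B$ removals between two resets, at most $B$ concern Byzantine labels. So at least $R/2-B$ removals concern good labels. By Lemma 11, the expected number of those is at most $\mathbb ER/3+0.01J$. Hence
$$\mathbb ER\le6B+0.06J\le0.12J.$$

*Kept windows make progress.* Put $\omega=5(\tau+\nu)$. In a kept window, Lemma 11 gives
$$\langle\mu,g\rangle\ge0.05\|g\|^2-5\omega^2,\qquad\|\mu\|\le2\|g\|+\omega.$$
By smoothness,
$$20L\big(f(x_1)-f(x_{W+1})\big)\ge\langle\mu,g\rangle-0.025\|g\|^2\ge0.025\|g\|^2-5\omega^2.$$
Therefore $\|\mu\|^2\le6400L(f(x_1)-f(x_{W+1}))+1602\,\omega^2$. Discarded windows leave $x$ unchanged, so the function values telescope:
$$\mathbb E\sum_{\text{kept windows}}\ \sum_{k=1}^W\|\nabla f(x_k)\|^2\le6400L\Delta+10^5J\tau^2.$$
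For suitable $c_1$ and $C_2$, the right side is at most $0.1JW\epsilon^2$.

The output lies in a discarded window with probability at most $0.12$. It lies in a kept window and has gradient norm above $\epsilon$ with probability at most $0.1$. The algorithm uses $JWb$ rounds, which is the claimed bound. ∎

## F Proof of Theorem 6 (Variance reduction)

**Lower bound.** Use the oracle of Appendix B with $\alpha=2$, so that $\sqrt p=2\ell a/\sigma$. By Lemma 7,
$$\mathbb E\|g(x;\zeta)-g(x';\zeta)\|^2\le\Big(1+\frac{1-p}p\Big)\ell^2\|x-x'\|^2=\frac{\ell^2}p\|x-x'\|^2.$$
Rescale by (1), with $L\sqrt p$ in place of $L$. The oracle then satisfies the required condition, and $K=\lfloor L\Delta/(a\sigma)\rfloor\ge1$.

A query now consists of two points. We say that it solves a maze or touches a lock if either point does. This doubles the corresponding union bounds, and a fork has at most $(2m+1)^2\le9m^2$ children. Appendix B applies with $Q=\lfloor B/(9m^2)\rfloor$, since $2Q2^{-m/2}\le0.01$. Inequality (3) gives
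$$T^\star\ge\frac{c\,\delta L\Delta\sigma}{m^5\epsilon^3}.$$
The hypotheses imply $L\Delta\ge C\epsilon^2$. The exact-gradient argument of Appendix C also applies to pairs of points, and gives $T^\star\ge cL\Delta/\epsilon^2$.

**Upper bound.** Run the method of Appendix D, but let each worker send a local SPIDER estimate (Fang et al., 2018). Put $E=\lceil\sigma/\epsilon\rceil$. Once every $E$ steps, the worker resets its estimate to an average of $b_0=\lceil C\delta\sigma^2/\epsilon^2\rceil$ gradients. At every other step, it adds an average of $b=\lceil C\delta E\rceil$ gradient differences between the new and previous iterates.

The errors of distinct good workers are sums of mutually orthogonal martingale differences. Steps have length at most $\eta=\epsilon/(8L)$, so each error has second moment at most
$$\frac{\sigma^2}{b_0}+\frac{EL^2\eta^2}{b}\le\frac{2\epsilon^2}{C\delta}.$$
The buckets are drawn afresh at each step. A clean bucket therefore has mean squared error at most $16\epsilon^2/C$. By (5), $\mathbb E\|g-\mu\|\le\epsilon/16$ for large $C$, and the descent argument of Appendix D is unchanged.

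The number of rounds is at most $Nb+(N/E+1)b_0$. Since $L\Delta\ge\sigma\epsilon$, this is $O(\mathcal T')$. ∎
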